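\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\ealg}{\eps_{\mathrm{ALG}}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Comparing Noise Densities Simplifies the Analysis\\
of Sequential Decisions with Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Straitouri, Tsirtsis, Artola Velasco and Gomez-Rodriguez recently proposed to support a human in a sequential task by restricting, at every step, the actions the human may take.
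They proved that the expected reward is Lipschitz in the parameter that governs this restriction, and deduced that a bandit algorithm tunes the parameter with simple regret $\Ocal(n^{-1/(d+\beta)})$.
Their proof first bounds the effect of the parameter on a single step and then carries this bound through the dynamics.
Is the second stage needed?
We show that it is not.
The parameter only translates a vector of noise variables, and the two translated densities are ordered pointwise outside a set of small probability.
This gives the Lipschitz bound in a few lines, with the same constant and with no Bellman equation, coupling or simulation lemma.
A compact form of the standard elimination argument then gives the regret guarantee, with a constant and a failure probability no larger than the original ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to combine the strengths of a human and a machine is to let the machine draw up a shortlist and the human choose from it.
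This design was studied for classification by \citet{straitouri2023improving} and was brought to sequential tasks by \citet{straitouri2025narrowing}, whose paper we call the \emph{source}.
There, the shortlist is called an \emph{action set}, and a parameter $\eps\in[0,1]$ governs its size.

The main theoretical result of the source is a simple regret guarantee for an algorithm that tunes $\eps$.
It is the last of three propositions, each resting on the one before: the law of an action set is Lipschitz in $\eps$, hence so is the expected reward, hence the algorithm finds a good value of $\eps$.
Most of the work goes into the first two.
The first is proved by splitting integrals of the noise density and integrating its derivative.
The second is proved by an induction on the horizon through the Bellman equation, followed by a recurrence and a limit.
Here, we ask how much of this the result requires.

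\xhdr{Our contributions}
We prove all three propositions at full strength, using no outside result beyond elementary probability and Hoeffding's inequality.
The simplification comes from comparing the laws of the \emph{inputs} of the decision process, instead of the laws of its action sets, actions or states.
These inputs have explicit product densities, and one density dominates the other on an orthant, factor by factor.
As a result, $t$ steps are no harder to handle than one step (Lemma~\ref{lem:shift}).
Both Lipschitz bounds follow at once, and the bound for action sets is no longer needed for the other two results.
For the bandit step we claim no new idea: we give the standard elimination argument, arranged so that one invariant bounds both the number of pulls and the regret.

\xhdr{Further related work}
Three lines of research bear on our proof: perturbation bounds in reinforcement learning, smoothing by noise, and Lipschitz bandits.

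In reinforcement learning, the usual tool for turning a one-step error into an error in value is the simulation lemma~\citep{kearns2002near}.
Bounds of this kind are proved by a Bellman recursion, by coupling two policies step by step~\citep{schulman2015trust}, or by an induction on the overlap of two state distributions~\citep{lobel2024optimal}.
The shortest route to the Lipschitz bound that we know from this literature is to prove the one-step bound for action sets and then run one of these arguments.
That route has two stages.
Our proof has only the first, carried out in $t$ dimensions, and never refers to a transition kernel or a state distribution.

In work on smoothing by noise, the ingredients of our lemma are familiar.
Moving a parameter out of a simulated quantity and into the density of its input is the push-out method of \citet{rubinstein1992sensitivity}.
Fixing the noise of an environment to make it deterministic appears in \citet{ng2000pegasus}.
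Bounding the distance between a noise density and its translate is basic to randomized smoothing~\citep{duchi2012randomized}.
The closest precedent is the argument of \citet{kalai2005efficient}, who bound the non-overlap of a cube and its translate by a union bound over coordinates.
Lemma~\ref{lem:shift} is that argument for a nonincreasing density.
What we add is the observation that it applies to an entire episode of the decision process.

In Lipschitz bandits, zooming is due to \citet{kleinberg2008multi}.
Apart from the source, the analysis closest to our bandit step is that of \citet{feng2023lipschitz}, who obtain the same rate for a similar algorithm under a deterministic bound on the estimation error.
We follow the same outline as these two papers.
Drawing all payoffs in advance is a textbook device~\citep{slivkins2019introduction}, and measuring near-optimal arms by volume appears, for example, in \citet{bachoc2021instance} and \citet{potfer2026instance}.

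\section{Sequential Decision Making with Noisy Thresholds}
\label{sec:model}

In this section, we recall the model of the source and write its action sets in the form that we need.

Let $\Acal$ be a set of $m$ actions.
Given a representation $s$ of the state, an AI agent assigns a scaled valuation $\tilde q(s,a)\in[0,1]$ to each action $a$.
For a noise value $w\geq 0$, the action set is
\begin{equation}\label{eq:policy}
    \pi_\Ccal(s,w;\eps)=\Big\{a\in\Acal \;:\; \max_{a'\in\Acal}\tilde q(s,a')-\tilde q(s,a)\leq \eps+w\Big\}.
\end{equation}
This is Eq.~3 of the source, rearranged.
It is always one of the sets $\Ccal_{(1)},\ldots,\Ccal_{(m)}$, where $\Ccal_{(i)}$ consists of the $i$ top ranked actions.
Note that it depends on $\eps$ and $w$ only through the \emph{threshold} $\eps+w$.

Starting from a random state $Z_1$, the action set, the human's action, the next state and the reward at time $t=1,2,\ldots$ are
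\begin{equation}\label{eq:scm}
\begin{aligned}
    \Ccal_t&=\pi_\Ccal(f_S(Z_t),W_t;\eps), &\qquad A_t&=\pi_H(Z_t,\Ccal_t,B_t),\\
    Z_{t+1}&=f_Z(Z_t,A_t,U_t), &\qquad R_t&=f_R(Z_t,A_t,Z_{t+1})\in[-\rmax,\rmax].
\end{aligned}
\end{equation}
All maps are measurable, and only $\pi_\Ccal$ involves $\eps$.
The joint law of $\xi=(Z_1,(B_t)_{t\geq1},(U_t)_{t\geq1})$ is arbitrary and does not depend on $\eps$.
The variables $W_1,W_2,\ldots$ are independent of each other and of $\xi$, and each has the half-normal density
\begin{equation*}
    g(w)=\frac{\sqrt2}{\sigma\sqrt\pi}\,e^{-w^2/(2\sigma^2)}\quad\text{for } w\geq0,
    \qquad g(w)=0\quad\text{for } w<0.
\end{equation*}
Given a discount factor $\gamma\in(0,1)$, the aim is to maximize
\begin{equation*}
    p(\eps)=\EE_\eps\Big[\sum_{t\geq1}\gamma^{t-1}R_t\Big]
\end{equation*}
over $\eps\in[0,1]$, where $\EE_\eps$ is the expectation when the process runs with parameter $\eps$.

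\section{From a Density Comparison to Simple Regret}
\label{sec:results}

We begin with a statement about the thresholds alone.\footnote{Complete proofs are in Appendix~\ref{app:proofs}. The propositions carry the same numbers as in the source.}

\begin{lemma}\label{lem:shift}
    Let $L_c=2g(0)=\frac{2\sqrt2}{\sigma\sqrt\pi}$. For any $t\geq1$, any measurable $F:[0,\infty)^t\to[-1,1]$ and any $\eps,\eps'\in[0,1]$,
    \begin{equation*}
        \big|\EE F(\eps+W_1,\ldots,\eps+W_t)-\EE F(\eps'+W_1,\ldots,\eps'+W_t)\big|\leq t\,L_c\,|\eps-\eps'|.
    \end{equation*}
\end{lemma}

The reason is that $g$ is nonincreasing on $[0,\infty)$.
When the parameter rises from $\eps$ to $\eps'$, no vector of thresholds that is still possible becomes less likely.
The only mass that moves is therefore the mass of the vectors that have become impossible, namely those with a coordinate below $\eps'$.

For a given representation, an action set is a function of one threshold, so the case $t=1$ gives the first result of the source.

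\begin{proposition}\label{prop:sets}
    For any representation $s$ and any $\eps,\eps'\in[0,1]$,
    \begin{equation*}
        \sum_{i=1}^m\big|\PP[\pi_\Ccal(s,W_1;\eps)=\Ccal_{(i)}]-\PP[\pi_\Ccal(s,W_1;\eps')=\Ccal_{(i)}]\big|\leq L_c\,|\eps-\eps'|.
    \end{equation*}
\end{proposition}

For a given $\xi$, the reward $R_t$ is a function of $t$ thresholds, so the general case gives the second.

\begin{proposition}\label{prop:value}
    Let $L_v=\frac{L_c\,\rmax}{(1-\gamma)^2}$. Then $|p(\eps)-p(\eps')|\leq L_v\,|\eps-\eps'|$ for any $\eps,\eps'\in[0,1]$.
\end{proposition}

In particular, $p$ attains its maximum $p^*$ at some $\eps^*$.
To search for it, the source treats each $\eps$ as an arm of a bandit.
A pull of $\eps$ runs an independent episode and returns its discounted reward, which has mean $p(\eps)$.
We let $M>0$ be the length of an interval that contains all these payoffs.
The choice $M=2\rmax/(1-\gamma)$ is always valid, and the source normalizes to $M=1$.

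The algorithm, which is Algorithm~1 of the source, takes a budget $n$, a Lipschitz constant $L$ of $p$, and a parameter $\beta>0$.
It starts from the active intervals $\Ical_1=\{[0,1/2],[1/2,1]\}$.
In iteration $k=1,2,\ldots$, the active intervals have length $l_k=2^{-k}$, and it does the following.
\begin{enumerate}
    \item For each $I\in\Ical_k$, it pulls the midpoint $\eps_I$ a total of $n_k=2^{k\beta}$ times and computes the average payoff $\hat p(\eps_I)$.\footnote{Like the source, we write $n_k$ as if it were an integer. If it is not, round up the number of pulls in step~1 and leave step~3 as it is. The proof is unchanged.}
    Let $\hat p_{\max}$ be the largest of these averages.
    \item An interval $I\in\Ical_k$ \emph{survives} if $\hat p_{\max}-\hat p(\eps_I)\leq(2+L/2)\,l_k$.
    The halves of the survivors form $\Ical_{k+1}$.
    \item If $\sum_{j\leq k}n_j|\Ical_j|>n$, it stops and returns a midpoint $\ealg$ that attains $\hat p_{\max}$.
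\end{enumerate}

Its regret depends on the size of the sets $X_\rho=\{\eps\in[0,1]:p^*-p(\eps)\leq\rho\}$.
The \emph{zooming dimension} is the least $d\geq0$ for which there is a constant $\lambda$ such that, for all $\rho\in(0,1]$, at most $\lambda\rho^{-d}$ intervals of length $\rho$ cover $X_\rho$.
We use only the resulting bound on Lebesgue measure,\footnote{The exponent $d=1$ is always admissible, so $d\leq1$, and taking $\rho=1$ shows that $\lambda\geq1$. Hence Eq.~\ref{eq:volume} also holds for $\rho>1$, where its right-hand side is at least $1$. If no least exponent exists, what follows holds for every admissible $d\in[0,1]$.}
\begin{equation}\label{eq:volume}
    \operatorname{vol}(X_\rho)\leq\lambda\,\rho^{1-d}\qquad\text{for all }\rho>0.
\end{equation}
We can now state the main result.

\begin{proposition}\label{prop:regret}
    Let $L$ be any Lipschitz constant of $p$, for instance $L=L_v$. For any $n\geq1$ and $\beta>0$, with probability at least $1-\delta_n$,
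    \begin{equation}\label{eq:regret}
        p^*-p(\ealg)\leq\left(\frac{\lambda\,(8+3L)^{1+\beta}}{(2^{d+\beta}-1)\,n}\right)^{\frac1{d+\beta}}=\Ocal\big(n^{-\frac{1}{d+\beta}}\big),
    \end{equation}
    where
    \begin{equation*}
        \delta_n=\sum_{k=1}^{k_n}2^{k+1}\exp\!\big(-2^{k(\beta-2)+1}/M^2\big)
        \qquad\text{and}\qquad
        k_n=\left\lceil\frac{\log_2(n+1)}{\beta}\right\rceil.
    \end{equation*}
\end{proposition}

This also recovers the explicit bounds in Appendix~A.3 of the source, where $M=1$.
The failure probability given there is the same sum with the smaller exponent $2^{k(\beta-2)-1}$, taken up to $\lceil\log_2(n(2^\beta-1)+1)/\beta\rceil$.
The regret bound given there equals ours times $2^{(2d+\beta-1)/(d+\beta)}$.
For $\beta\geq1$, both are thus at least as large as ours.
For $\beta<1$, the failure probability given there exceeds $1$, so there is nothing to recover.

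\section{Discussion and Limitations}
\label{sec:discussion}

We comment here on the scope of the argument. None of these remarks is needed for the proofs.

\xhdr{Assumptions}
Lemma~\ref{lem:shift} holds with $L_c=2g(0)$ for any bounded nonincreasing density $g$ on $[0,\infty)$, such as an exponential or a uniform one.
The proof of Proposition~\ref{prop:value} works for each value of $\xi$ separately.
It therefore covers each fixed initial state, and it needs no change when the noise of the human or of the environment is correlated over time.
It does need $\eps$ to act only through the thresholds, so it does not replace the simulation lemma for general pairs of policies.

\xhdr{Tightness}
The constant $L_v$ cannot be improved, as a variant of the two-state example of \citet{lobel2024optimal} shows.
Take two actions with scaled valuations $1$ and $0$, and a human who picks the second whenever it is offered, that is, whenever $\eps+W_t\geq1$.
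Let $R_t=\rmax$ if the second action was picked at all times up to $t$, and $R_t=-\rmax$ otherwise.
With $\eta=\PP[W_1<h]$,
\begin{equation*}
    p(1)-p(1-h)=2\rmax\sum_{t\geq1}\gamma^{t-1}\big(1-(1-\eta)^t\big)=\frac{2\rmax\,\eta}{(1-\gamma)(1-\gamma+\gamma\eta)}.
\end{equation*}
After division by $h$, this tends to $L_v$ as $h\to0$.

\xhdr{Confidence and budget}
Proposition~\ref{prop:regret} shares two limitations with the original result.
First, $\delta_n$ does not tend to zero as $n$ grows.
For $M=1$ and $\beta\geq3$, it stays below $\sum_{k\geq1}2^{k+1}e^{-2^{k+1}}<0.08$, but for $\beta\leq2$ it diverges, and the guarantee is then empty for large $n$.
Second, the algorithm completes its last iteration, and so it makes more than $n$ pulls.
We have analyzed the algorithm as it was proposed.

\section{Conclusions}
\label{sec:conclusions}

We have given a short, self-contained proof of the guarantees of \citet{straitouri2025narrowing} for decision support with action sets.
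The smoothness of the expected reward comes from the noise alone, and one pointwise comparison of two product densities establishes it with the optimal constant.
The regret guarantee then follows by elimination and a comparison of lengths.

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:shift}}

Assume that $\eps<\eps'$.
The vector $(\eps+W_1,\ldots,\eps+W_t)$ has density $G_\eps(x)=\prod_{i=1}^t g(x_i-\eps)$.
If every $x_i\geq\eps'$, then $G_\eps(x)\leq G_{\eps'}(x)$, because $g$ is nonincreasing on $[0,\infty)$.
Since both densities integrate to $1$,
\begin{equation*}
    \int|G_\eps-G_{\eps'}|
    =2\int(G_\eps-G_{\eps'})_+
    \leq2\int_{\{\min_i x_i<\eps'\}}G_\eps
    =2\,\PP\Big[\min_{i\leq t}W_i<\eps'-\eps\Big]
    \stackrel{(*)}{\leq}2\,t\,g(0)\,(\eps'-\eps),
\end{equation*}
where $(*)$ uses the union bound and $g\leq g(0)$.
As $|F|\leq1$, the left-hand side is at least $|\int FG_\eps-\int FG_{\eps'}|$. \qed

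\subsection{Proof of Proposition~\ref{prop:sets}}

Apply Lemma~\ref{lem:shift} with $t=1$, letting $F(x)$ be the sign of the $i$-th difference in the sum whenever the threshold $x$ produces the action set $\Ccal_{(i)}$.
Then $\EE F(\eps+W_1)-\EE F(\eps'+W_1)$ equals the sum. \qed

\subsection{Proof of Proposition~\ref{prop:value}}

Fix the value of $\xi$, which leaves the law of $W_1,W_2,\ldots$ unchanged.
By Eqs.~\ref{eq:policy} and~\ref{eq:scm}, we have $R_t=\rmax F(\eps+W_1,\ldots,\eps+W_t)$ for a measurable $F$ with $|F|\leq1$ that depends on $\xi$ and $t$ but not on $\eps$.
Applying Lemma~\ref{lem:shift} and averaging over $\xi$ gives $|\EE_\eps R_t-\EE_{\eps'}R_t|\leq t\,L_c\,\rmax\,|\eps-\eps'|$.
The rewards are bounded, so we may sum over $t$ to get
\begin{equation*}
    |p(\eps)-p(\eps')|\leq L_c\,\rmax\,|\eps-\eps'|\sum_{t\geq1}t\,\gamma^{t-1}=L_v\,|\eps-\eps'|,
\end{equation*}
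as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:regret}}

An interval that attains $\hat p_{\max}$ always survives, so no $\Ical_k$ is empty and the algorithm stops after some iteration $K$.
Since it did not stop earlier, $2^{(K-1)\beta}\leq n$, and so $K\leq k_n$.

For each $k\leq k_n$, draw in advance the $n_k$ payoffs at the midpoint of each of the $2^k$ dyadic intervals of length $l_k$, and let the algorithm read those it needs.
The inequality of \citet{hoeffding1963probability} states that the average of $N$ independent variables with values in an interval of length $M$ differs from its mean by more than $u$ with probability at most $2\exp(-2Nu^2/M^2)$.
By a union bound, with probability at least $1-\delta_n$, each of these intervals satisfies $|\hat p(\eps_I)-p(\eps_I)|\leq l_k$.
We work on this event.
For any $I\in\Ical_k$ with $k\leq K$ and any $\eps\in I$, we then have
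\begin{equation}\label{eq:accurate}
    \hat p(\eps_I)\leq p^*+l_k
    \qquad\text{and}\qquad
    |\hat p(\eps_I)-p(\eps)|\leq(1+L/2)\,l_k.
\end{equation}

Let $c=8+3L$. We claim that
\begin{equation}\label{eq:invariant}
    \eps^*\in\bigcup_{I\in\Ical_k}I\subseteq X_{c\,l_k}\qquad\text{for }1\leq k\leq K+1.
\end{equation}
For $k=1$, this holds because $p^*-p\leq L\leq c/2$ on $[0,1]$.
Suppose that it holds for some $k\leq K$.
By Eq.~\ref{eq:accurate}, both $\hat p_{\max}$ and the average payoff of an active interval containing $\eps^*$ lie in $[\,p^*-(1+L/2)l_k,\;p^*+l_k\,]$.
This window has length $(2+L/2)l_k$, so that interval survives.
Moreover, any $\eps$ in any surviving interval $I$ satisfies
\begin{equation*}
    p(\eps)\geq\hat p(\eps_I)-(1+L/2)\,l_k\geq\hat p_{\max}-(3+L)\,l_k\geq p^*-(4+3L/2)\,l_k=p^*-c\,l_{k+1}.
\end{equation*}
This proves the claim.

Comparing lengths in Eq.~\ref{eq:invariant} and using Eq.~\ref{eq:volume}, we get $|\Ical_k|\,l_k\leq\lambda(c\,l_k)^{1-d}$.
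The stopping rule now gives
\begin{equation*}
    n<\sum_{k=1}^K n_k|\Ical_k|\leq\lambda\,c^{1-d}\sum_{k=1}^K2^{k(d+\beta)}
    \leq\frac{\lambda\,c^{1+\beta}}{2^{d+\beta}-1}\,(c\,l_{K+1})^{-(d+\beta)}.
\end{equation*}
Finally, $\ealg$ lies in a survivor of iteration $K$, so $p^*-p(\ealg)\leq c\,l_{K+1}$ by Eq.~\ref{eq:invariant}.
Solving the last display for $c\,l_{K+1}$ gives Eq.~\ref{eq:regret}. \qed

\end{document}
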